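# Almost periodic limits and a sharp ergodic criterion for an inertial proximal splitting algorithm for hierarchical equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which inertial parameters preserve the weak ergodic convergence of the proximal splitting algorithm of Mazgouri, Riahi and Théra. For square summable steps, we first prove that the iterates follow a unique almost periodic trajectory of the limit flow, weakly and outside a set of density zero. No compactness is required, and inertia enters through an explicit change of clock. We then show that ergodic convergence to a solution is equivalent to the decay of certain exponential sums. It holds when the total variation of the inertial parameters grows more slowly than the sum of the steps. This threshold is sharp: arbitrarily small, slowly varying inertia can make the averages converge to a point that is not a solution. A modified average removes this obstruction. We end with minimization problems and variational inequalities.

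## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F,G:C\times C\to\mathbb R$ be monotone bifunctions. We write $\mathbf S_F$ for the solution set of

$$\text{find } x\in C \text{ such that } F(x,y)\ge 0\quad\text{for all } y\in C, \tag{EP}$$

and $\mathbf S$ for that of the hierarchical problem

$$\text{find } x\in \mathbf S_F \text{ such that } G(x,y)\ge 0\quad\text{for all } y\in \mathbf S_F. \tag{HEP}$$

Mazgouri, Riahi and Théra [1] proposed a relaxed inertial proximal splitting algorithm for (HEP). Without its relaxation and contraction terms, it reads

$$y_k=(1-\gamma_k)x_k+\gamma_kx_{k-1},\qquad u_k=J^G_{r_k}(y_k),\qquad x_{k+1}=J^{\lambda_kF}_{r_k}(u_k). \tag{1}$$

Their Theorem 1 treats steps $\{r_k\}\in\ell^2\setminus\ell^1$. Under monotonicity assumptions on $\{r_k\}$ and $\{\gamma_k\}$, it asserts the weak convergence to a point of $\mathbf S$ of the averages

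$$\tilde x_n=\frac1{\sigma_n}\sum_{k=1}^n r_kx_k,\qquad \sigma_n=\sum_{k=1}^n r_k. \tag{2}$$

The inertial step in (1) is unusual, because it moves $x_k$ back towards $x_{k-1}$. Such a convex combination does not threaten stability, so the monotonicity of $\{\gamma_k\}$ looks like a mere convenience. We therefore ask: *exactly which inertial parameters preserve the ergodic theorem, and what do the iterates themselves do?*

**Ergodic theorems.** Passty [2] proved weak ergodic convergence for products of resolvents. Attouch, Czarnecki and Peypouquet [3] added a penalization, and Chbani and Riahi [4] treated bifunctions. Convergence without averaging is available in other settings, for instance with unsplit steps bounded away from zero [5], with a Tikhonov term [6], or with a minimization problem at the upper level [7].

**Behavior of the iterates.** Theorem 1 of [1] also asserts that $\{x_k\}$ converges weakly if $\liminf r_k\lambda_k>0$. This assertion needs a further hypothesis. Indeed, take $\omega>0$ and the classical rotation example

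$$\mathcal H=C=\mathbb C,\qquad F=0,\qquad G(x,y)=\langle -i\omega x,\,y-x\rangle . \tag{3}$$

Here $\mathbf S=\{0\}$. For $\gamma_k=0$ we have $|x_{k+1}|^2=|x_k|^2/(1+\omega^2r_k^2)$, so $x_k\not\to0$ unless $x_1=0$. We shall see that, up to a set of density zero, rotations are the only obstruction to convergence.

**Almost periodicity.** For linear contraction semigroups, the Jacobs–de Leeuw–Glicksberg theorem splits an orbit into an almost periodic part and a part that tends weakly to zero in density (see [8]). Nonlinear versions are known for precompact orbits [9], and for orbits that are weakly almost periodic in Eberlein's sense [10]. We assume neither property. Moreover, the usual comparison of proximal sequences with a flow [11] does not apply directly, since the penalization error in (1) is controlled only at individual points.

Our answer involves the quantities

$$\pi_k=1-\gamma_{k+1}+\gamma_{k+1}\gamma_{k+2}-\cdots,\qquad t_k=\sum_{j=1}^{k-1}\pi_jr_j,\qquad \chi_n(\omega)=\frac1{\sigma_n}\sum_{k=1}^n r_ke^{i\omega t_k}. \tag{4}$$

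**Main contributions.**

- Sections 2 and 3 collect the tools and prove a control lemma for arbitrary $\gamma_k\in[0,\bar\gamma]$ with $\bar\gamma<1$.
- Section 4 shows that $x_k-f(t_k)$ tends weakly to zero in density, for a unique almost periodic trajectory $f$. It also identifies the frequencies that can occur. To our knowledge, this is new even without inertia.
- Section 5 shows that the ergodic theorem holds for all problems if and only if $\chi_n(\omega)\to0$ for every $\omega>0$. It then gives the sharp variation threshold and an average that always converges.
- Section 6 treats particular cases and shows that the exceptional set cannot be removed.

## 2 Preliminaries

### 2.1 Means

A locally integrable function $\phi\ge0$ on $[0,\infty)$ is *negligible* if $T^{-1}\int_0^T\phi\to0$. For any function $\phi$ and $h>0$, put $\phi_h(t)=h^{-1}\int_t^{t+h}\phi$. If $\phi$ is negligible, then so are $\phi(\cdot+h)$, $\phi_h$ and $t\mapsto\int_0^te^{s-t}\phi(s)\,ds$.

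A *mean* is a functional on $L^\infty(0,\infty)$ of the form
$$\mathbf m(\phi)=\lim_{\mathcal U}\frac1{T_n}\int_0^{T_n}\phi,$$
where $T_n\to\infty$ and $\mathcal U$ is a free ultrafilter. It is linear and positive, and $\mathbf m(\phi(\cdot+h))=\mathbf m(\phi_h)=\mathbf m(\phi)$. Also, $\mathbf m(\dot\phi)=0$ if $\phi$ is bounded and Lipschitz. A bounded $\phi\ge0$ is negligible exactly when all its means vanish. We use the following classical fact.

**Lemma 1 (Bohr)** *A nonnegative almost periodic function with mean zero vanishes identically.*

### 2.2 Basic definitions

Let $M:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone, with $Z=M^{-1}(0)\ne\emptyset$.

**Rotations.** A *rotation about $\bar x$* is a map

$$f(t)=\bar x+\sum_j\big(\cos(\omega_jt)\,a_j+\sin(\omega_jt)\,b_j\big). \tag{5}$$

The sum is countable, possibly finite or empty, and the *frequencies* $\omega_j$ are positive. All the vectors $a_j,b_j$ are pairwise orthogonal, with $\|a_j\|=\|b_j\|>0$ and $\sum\|a_j\|^2<\infty$.

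The series converges uniformly. Hence $f$ is almost periodic and uniformly continuous, and it has relatively compact range. The norms $\|f-\bar x\|$ and $\|f_h-\bar x\|$ are constant in time.

We call $f$ an *$M$-rotation* if $\bar x\in Z$ and $-\dot f_h(t)\in M(f_h(t))$ for all $t\ge0$ and $h>0$. As a uniform limit of classical solutions, $f$ is then a trajectory of the semigroup generated by $-M$.

**Rotating discs.** Let $\Omega(M)$ be the set of $\omega>0$ for which there exist $z\in Z$, a two-dimensional subspace $E$, a skew map $L:E\to E$ with $L^2=-\omega^2I$, and $\rho>0$ such that

$$-L\zeta\in M(z+\zeta)\qquad\text{for all }\zeta\in E\text{ with }\|\zeta\|\le\rho. \tag{6}$$

**Approximate trajectories.** For a bounded, locally Lipschitz curve $w:[0,\infty)\to\mathcal H$ and $(x,v)\in\operatorname{gra}M$, set
$$e_{x,v}(t)=\big[\langle\dot w(t)+v,\,w(t)-x\rangle\big]_+ .$$
These functions vanish if $-\dot w\in M(w)$. We call $w$ an *approximate trajectory* of $M$ if:

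- (A1) every $e_{x,v}$ is negligible;
- (A2) $e_{x,v}$ is integrable whenever $x\in\frac12(Z+\operatorname{dom}M)$.

### 2.3 Basic assumptions on bifunctions

We use the following conditions:

- (C1) $F(x,x)=0$ on $C$;
- (C2) each $F(x,\cdot)$ is convex and lower semicontinuous;
- (C3) $F(x,y)+F(y,x)\le0$ on $C\times C$;
- (C4) each $F(\cdot,y)$ is upper semicontinuous on segments.

**Lemma 2 ([12, 13])** *Assume (C1)–(C4). Then $\mathbf S_F=\{x\in C: F(y,x)\le0\text{ for all }y\in C\}$. For $x\in\mathcal H$ and $r>0$, exactly one point $z=J_r^F(x)\in C$ satisfies $rF(z,y)+\langle z-x,y-z\rangle\ge0$ for all $y\in C$.*

For $x\in C$, let $A^G(x)=\{g\in\mathcal H: G(x,y)\ge\langle g,y-x\rangle\text{ for all }y\in C\}$, and let $A^G(x)=\emptyset$ otherwise. The normal cone to $\mathbf S_F$ is denoted by $\mathcal N_{\mathbf S_F}$.

### 2.4 The inertial clock

From now on, $\lambda_k>0$, $r_k>0$, and

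$$\sum r_k=\infty,\qquad\sum r_k^2<\infty,\qquad0\le\gamma_k\le\bar\gamma<1. \tag{7}$$

The numbers $\pi_k$ in (4) are the analogue, for backward inertia, of the coefficients of Attouch and Cabot [14]. We put $\tau_k=\pi_kr_k=t_{k+1}-t_k$.

**Lemma 3** *The sequence $\{\pi_k\}_{k\ge0}$ is the only bounded solution of $\pi_{k-1}=1-\gamma_k\pi_k$, and $1-\bar\gamma\le\pi_k\le1$. For any sequence $\{s_k\}$ of numbers or vectors, $\hat s_k:=\pi_{k-1}s_k+(1-\pi_{k-1})s_{k-1}$ satisfies*

$$\hat s_{k+1}-\hat s_k=\pi_k\big(s_{k+1}-(1-\gamma_k)s_k-\gamma_ks_{k-1}\big). \tag{8}$$

**Proof.** Iterating the recursion gives the series in (4). This series alternates and its terms decrease in modulus, which gives the bounds. Substituting $\pi_{k-1}=1-\gamma_k\pi_k$ into $\hat s_k$ gives (8). ∎

A bounded sequence $\{\xi_k\}$ tends to $\xi$ *weakly in density* if
$$\frac1{\sigma_n}\sum_{k=1}^nr_k|\langle\xi_k-\xi,a\rangle|\to0\qquad\text{for every }a\in\mathcal H.$$
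By the Koopman–von Neumann argument, this means weak convergence outside an index set $J$ with $\sum_{k\in J,\,k\le n}r_k=o(\sigma_n)$.

## 3 The inertial proximal splitting algorithm

For $x\in\mathbf S_F$ and $p\in\mathcal N_{\mathbf S_F}(x)$, define
$$\Delta_k(x,p)=\sup_{y\in C}\big\{\lambda_kF(y,x)+\langle p,y-x\rangle\big\}\ge0 .$$
In terms of the Fitzpatrick transform, this is $\lambda_k[\mathcal F_F(x,p/\lambda_k)-\sigma_{\mathbf S_F}(p/\lambda_k)]$. Our assumptions are:

- (H1) $F$ and $G$ satisfy (C1)–(C4);
- (H2) $\mathbf S\ne\emptyset$, and $M:=A^G+\mathcal N_{\mathbf S_F}$ is maximally monotone;
- (H3) $\sum r_k\Delta_k(x,p)<\infty$ for all $x\in\mathbf S$ and $p\in\mathcal N_{\mathbf S_F}(x)$;
- (H4) either $\liminf r_k\lambda_k>0$, or the summability in (H3) holds for all $x\in\mathbf S_F$.

*Remark 1*

1. We have $\mathbf S=M^{-1}(0)$. The inclusion $\supset$ is immediate. Conversely, if $z\in\mathbf S$ and $(x,v)\in\operatorname{gra}M$, then $\langle v,z-x\rangle\le G(x,z)\le0$, so $0\in M(z)$ by maximality.
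2. In [1], maximality is deduced from a qualification condition, and (H3) is the geometric condition imposed there. The first alternative in (H4) appears in the statement of [1, Theorem 1], and the second is used in its proof.

A *run* is a sequence generated by (1) from some index $k_0\ge1$ and points $x_{k_0-1},x_{k_0}\in C$. Deleting initial terms of the parameter sequences preserves our assumptions and shifts the $t_k$ by a constant. It does not affect whether $\chi_n(\omega)\to0$. We therefore take $k_0=1$ unless stated otherwise.

**Lemma 4** *Assume (H1)–(H4). Let $\delta_k$ be the diameter of $\{x_{k-1},x_k,x_{k+1}\}$. Let $w$ be affine on each $[t_k,t_{k+1}]$, with $w(t_k)=\hat x_k$. Then $\{x_k\}$ is bounded, $\sum\delta_k^2<\infty$, and $w$ is an approximate trajectory of $M$.*

**Proof. Step 1: One iteration.** Let $(x,v)\in\operatorname{gra}M$, and choose $p\in\mathcal N_{\mathbf S_F}(x)$ with $v-p\in A^G(x)$. Put
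$$\alpha_k=u_k-y_k,\qquad\beta_k=x_{k+1}-u_k,\qquad d_k=\alpha_k+\beta_k,$$
$$\eta_k=\lambda_kF(x_{k+1},x)+\langle p,x_{k+1}-x\rangle\le\Delta_k(x,p).$$
Since $G(u_k,x)\le-G(x,u_k)\le-\langle v-p,u_k-x\rangle$, the two resolvent inequalities give
$$\langle\alpha_k+r_k(v-p),u_k-x\rangle\le0,\qquad\langle\beta_k+r_kp,x_{k+1}-x\rangle\le r_k\eta_k .$$
The sum of the left-hand sides equals
$$\langle d_k+r_kv,y_k-x\rangle+\tfrac12\big(\|d_k\|^2+\|\alpha_k\|^2+\|\beta_k\|^2\big)+r_k\langle v,\alpha_k\rangle+r_k\langle p,\beta_k\rangle .$$
Young's inequality therefore yields

$$\langle d_k+r_kv,y_k-x\rangle+\tfrac12\|d_k\|^2+\tfrac14\big(\|\alpha_k\|^2+\|\beta_k\|^2\big)\le r_k\eta_k+r_k^2\big(\|v\|^2+\|p\|^2\big). \tag{9}$$

**Step 2: Summability.** Apply (9) to $(z,0)$ with $z\in\mathbf S$, and call the corresponding normal vector $p_0$. Put $s_k=\|x_k-z\|^2$. By convexity,
$$2\langle d_k,y_k-z\rangle+\|d_k\|^2=s_{k+1}-\|y_k-z\|^2\ge s_{k+1}-(1-\gamma_k)s_k-\gamma_ks_{k-1}.$$
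Hence (8) gives
$$\hat s_{k+1}-\hat s_k+\tfrac{1-\bar\gamma}2\big(\|\alpha_k\|^2+\|\beta_k\|^2\big)\le2r_k\Delta_k(z,p_0)+2r_k^2\|p_0\|^2 .$$
The right-hand side is summable, and $\hat s_k\ge(1-\bar\gamma)s_k$. Thus $\{x_k\}$ is bounded, and $\{\alpha_k\}$, $\{\beta_k\}$ are square summable. Since $\|x_{k+1}-x_k\|\le\bar\gamma\|x_k-x_{k-1}\|+\|d_k\|$, we obtain

$$\sum_k\delta_k^2\le c\Big(s_0+s_1+\sum_k\big(r_k\Delta_k(z,p_0)+r_k^2\|p_0\|^2\big)\Big), \tag{10}$$

where $c$ depends only on $\bar\gamma$.

**Step 3: Interpolation.** By (8), $\dot w=d_k/r_k$ on $(t_k,t_{k+1})$. On this interval, both $w(t)$ and $y_k$ lie in the convex hull of $x_{k-1},x_k,x_{k+1}$. Replacing $y_k$ by $w(t)$ in the inner product in (9) therefore costs at most $(\delta_k+r_k\|v\|)\delta_k$. As $\tau_k\le r_k$, it follows that

$$\int_{t_k}^{t_{k+1}}e_{x,v}\le r_k[\eta_k]_++2r_k^2\big(\|v\|^2+\|p\|^2\big)+2\delta_k^2 . \tag{11}$$

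**Step 4: Proof of (A1).** Under the second alternative in (H4), (11) shows that $e_{x,v}$ is integrable. Under the first, for each $y\in C$,
$$F(y,x_{k+1})\le-F(x_{k+1},y)\le\frac{\langle\beta_k,y-x_{k+1}\rangle}{r_k\lambda_k}\to0 .$$
By (C2) and Lemma 2, all weak cluster points of $\{x_k\}$ lie in $\mathbf S_F$. Since $F(x_{k+1},x)\le0$, this gives $[\eta_k]_+\to0$. Now (A1) follows from (11) and $t_{n+1}\ge(1-\bar\gamma)\sigma_n$.

**Step 5: Proof of (A2).** Let $x=\frac12(z+x')$ with $z\in\mathbf S$ and $x'\in\operatorname{dom}M\subset\mathbf S_F$. The numbers $\langle p,z-x\rangle$ and $\langle p,x'-x\rangle$ are nonpositive and have sum zero. So both vanish, and $p\in\mathcal N_{\mathbf S_F}(z)$. Convexity and Lemma 2 give $F(x_{k+1},x)\le\frac12F(x_{k+1},z)$. Hence

$$\eta_k\le\tfrac12\Delta_k(z,2p), \tag{12}$$

and (A2) follows from (11) and (H3). ∎

## 4 Almost periodic behavior of the algorithm

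### 4.1 A refinement of the Opial–Passty lemma

Step 1 of the next proof is the usual Opial–Passty argument. Its inequality is affine in $w$, so it can also be averaged against weights that depend on the curve itself. We combine this observation with Fitzpatrick's maximality argument [15]. As in the linear theory [8], the frequencies come from the eigenspaces of a compact operator.

**Theorem 1** *Let $M$ be maximally monotone with $M^{-1}(0)\neq\emptyset$, and let $w$ be an approximate trajectory of $M$. There is a unique $M$-rotation $f$ such that $|\langle w-f,a\rangle|$ is negligible for every $a\in\mathcal H$. Its frequencies belong to $\Omega(M)$, and its center is the weak limit of $T^{-1}\int_0^Tw$.*

*Moreover, $\|w(t)-f(t)\|$ converges as $t\to\infty$. The limit is zero if $w$ has relatively compact range.*

**Proof. Step 1: The center.** For $z\in Z$, (A2) says that the positive part of $\frac d{dt}\|w-z\|^2$ is integrable. Since $\|w-z\|^2\ge0$, the derivative itself is integrable, and $\|w-z\|$ converges.

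By (A1), every weak cluster point $\xi$ of $T^{-1}\int_0^Tw$ satisfies $\langle v,\xi-x\rangle\le0$ on $\operatorname{gra}M$. Thus $\xi\in Z$. If $\xi,\xi'$ are two such points, then $\langle w(t),\xi-\xi'\rangle$ converges, which forces $\xi=\xi'$. So the averages converge weakly to some $\bar x\in Z$.

We translate so that $\bar x=0$, and fix $R>\sup\|w\|$. For $(x,v)\in\operatorname{gra}M$,

$$\langle v,w-x\rangle-\langle\dot w,x\rangle\le\varepsilon_{x,v}:=e_{x,v}+|\langle\dot w,w\rangle| . \tag{13}$$

The function $\varepsilon_{x,v}$ is negligible, and it is integrable if $2x\in\operatorname{dom}M$.

**Step 2: Two covariance operators.** Let $W(t)=\int_0^te^{s-t}w(s)\,ds$, so that $\|W\|\le R$ and $\dot W=w-W$. Integrating (13) against the same kernel produces boundary terms of order $e^{-t}$. Therefore

$$\big[\langle v,W-x\rangle-\langle\dot W,x\rangle\big]_+\quad\text{is negligible.} \tag{14}$$

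Fix a mean $\mathbf m$. For every $a$, we have $\mathbf m(\langle\dot W,a\rangle)=0$ and $\mathbf m(\langle W,a\rangle)=\mathbf m(\langle w,a\rangle)=0$. Define bounded operators $Q$ and $P$ by
$$\langle Qa,b\rangle=\mathbf m\big(\langle W,a\rangle\langle W,b\rangle\big),\qquad\langle Pa,b\rangle=\mathbf m\big(\langle W,a\rangle\langle\dot W,b\rangle\big).$$
The operator $Q$ is self-adjoint and nonnegative. By Bessel's inequality its trace is at most $R^2$, so it is compact. The derivative of $\langle W,a\rangle\langle W,b\rangle$ has mean zero, so $P^*=-P$.

Let $\|a\|\le1/R$. Multiply the expression inside the brackets in (14) by $1+\langle W,a\rangle\in[0,2]$, and apply $\mathbf m$. This gives $\langle v,Qa-x\rangle-\langle Pa,x\rangle\le0$, that is,

$$\langle v+Pa,\,x-Qa\rangle\ge-\langle Pa,Qa\rangle\qquad\text{for all }(x,v)\in\operatorname{gra}M. \tag{15}$$

If $\langle Pa,Qa\rangle\le0$, maximality gives $-Pa\in M(Qa)$. Inserting this pair into (15) then shows that $\langle Pa,Qa\rangle=0$. We have proved that, for $\|a\|\le1/R$,

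$$\langle Pa,Qa\rangle\ge0,\quad\text{and equality implies }-Pa\in M(Qa). \tag{16}$$

**Step 3: The operators commute.** The operator $D=QP-PQ$ is self-adjoint, and $\langle Da,a\rangle=2\langle Pa,Qa\rangle$. By (16), $D$ is nonnegative. If $Qa=qa$ with $q\ge0$, then $\langle Da,a\rangle=2q\langle Pa,a\rangle=0$, and hence $Da=0$. Such vectors span a dense subspace, so $D=0$.

Let $E$ be the eigenspace of $Q$ for an eigenvalue $q>0$. It is finite-dimensional and invariant under $P$, and $L_E=q^{-1}P|_E$ is skew. Taking $a=\zeta/q$ in (16) gives

$$-L_E\zeta\in M(\zeta)\qquad\text{for }\zeta\in E,\ \|\zeta\|\le q/R. \tag{17}$$

**Step 4: Convergence on each eigenspace.** Let $w^E$ be the orthogonal projection of $w$ onto $E$, and let $\zeta\in E$ with $\|\zeta\|\le q/(2R)$. Applying (13) to the two pairs $\pm(\zeta,-L_E\zeta)$ gives

$$|\langle\dot w^E-L_Ew^E,\zeta\rangle|\le\varepsilon_{\zeta,-L_E\zeta}+\varepsilon_{-\zeta,L_E\zeta}. \tag{18}$$

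The right-hand side is integrable, because $\pm2\zeta\in\operatorname{dom}M$. Thus $e^{-tL_E}w^E(t)$ has an integrable derivative, and converges to some $\xi_E\in E$.

By orthogonality, $\sum_E\|\xi_E\|^2\le R^2$. Set $f(t)=\sum_Ee^{tL_E}\xi_E$. The component of $\xi_E$ in $\ker L_E$ is the limit of the averages of $w^E$, so it is zero. The normal form of skew matrices now shows that $f$ is a rotation about $0$. Its frequencies lie in $\Omega(M)$ by (17). It takes values in $V=(\ker Q)^\perp$, and by density

$$\langle w(t)-f(t),a\rangle\to0\qquad\text{for all }a\in V. \tag{19}$$

**Step 5: The kernel of $Q$.** We first show that

$$\lim_{h\downarrow0}\mathbf m\big(|\langle w-w_h,a\rangle|\big)=0\qquad\text{for all }a\in\mathcal H. \tag{20}$$

The vectors with this property form a closed subspace. It therefore suffices to treat $a\in\operatorname{dom}M$ and $a\perp\operatorname{dom}M$. Write $\phi=\langle w,a\rangle$.

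If $v\in M(a)$, then (13) gives $-\dot\phi\le c+\varepsilon_{a,v}$ for a constant $c\ge0$. Hence $\mathbf m([\phi-\phi_h]_+)\le ch$. Since $\mathbf m(\phi-\phi_h)=0$, we get $\mathbf m(|\phi-\phi_h|)\le2ch$.

If $a\perp\operatorname{dom}M$, maximality gives $\pm a\in M(0)$, and (13) shows that $|\phi|$ is negligible. This proves (20).

Now let $a\in\ker Q$. By the Cauchy–Schwarz inequality, $\mathbf m(|\langle W,a\rangle|)=0$. Since $w_h=W_h+h^{-1}(W(\cdot+h)-W)$, we also have $\mathbf m(|\langle w_h,a\rangle|)=0$. Then (20) gives $\mathbf m(|\langle w,a\rangle|)=0$. Together with (19), this yields

$$\mathbf m\big(|\langle w-f,a\rangle|\big)=0\qquad\text{for all }a\in\mathcal H. \tag{21}$$

**Step 6: Independence of the mean.** Let another mean $\mathbf m'$ produce $f'$ and $V'$. For $a\in V$, (19) for $f$ and (21) for $f'$ give $\mathbf m'(|\langle f-f',a\rangle|)=0$. By Lemma 1, $f-f'$ is orthogonal to $V$. By symmetry, it is orthogonal to $V'$. It takes values in $V+V'$, so $f=f'$.

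Thus (21) holds for every mean, and $|\langle w-f,a\rangle|$ is negligible. Lemma 1 also gives uniqueness.

**Step 7: The remaining assertions.** Average (13) over $[t,t+h]$ and replace $w$ by $f$, which introduces a negligible error. The almost periodic function $[\langle v,f_h-x\rangle-\langle\dot f_h,x\rangle]_+$ is then negligible, so it vanishes. As $\langle\dot f_h,f_h\rangle=0$, we obtain $\langle v+\dot f_h,f_h-x\rangle\le0$ on $\operatorname{gra}M$. Hence $-\dot f_h\in M(f_h)$.

The range of $f$ is relatively compact in $V$, so (19) gives $\langle w-f,f\rangle\to0$. Consequently
$$\|w-f\|^2=\|w\|^2-\|f\|^2-2\langle w-f,f\rangle$$
converges. If $w$ has relatively compact range, then $w-f$ is a uniform limit of its projections onto finite-dimensional subspaces. So $\|w-f\|$ is negligible, and its limit is zero. ∎

### 4.2 The profile of a run

We return to $M=A^G+\mathcal N_{\mathbf S_F}$ and write $\Omega=\Omega(M)$. This set depends only on $G$ and $\mathbf S_F$.

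**Theorem 2** *Assume (7) and (H1)–(H4).*

1. *For each run there is a unique $M$-rotation $f$, called its profile, such that $x_k-f(t_k)\to0$ weakly in density. Its center $\bar x\in\mathbf S$ is the weak limit of $t_{n+1}^{-1}\sum_{k\le n}\tau_kx_k$. If $\{x_k\}$ is relatively compact, then $\|x_k-f(t_k)\|\to0$.*
2. *A number $\omega>0$ is a frequency of the profile of some run if and only if $\omega\in\Omega$.*
3. *Every run converges weakly in density to a solution if and only if $\Omega=\emptyset$.*

**Proof. 1.** Apply Theorem 1 to the curve of Lemma 4. Since $f$ is uniformly continuous and $\delta_k,\tau_k\to0$,
$$\sup_{t_k\le t\le t_{k+1}}\big(\|w(t)-x_k\|+\|f(t)-f(t_k)\|\big)\to0 .$$
Also $(1-\bar\gamma)r_k\le\tau_k\le r_k$. The discrete statements are therefore equivalent to the continuous ones.

**2.** Necessity is part of Theorem 1. Conversely, let $z,E,L,\rho$ be as in (6), and translate so that $z=0$. Fix an orthogonal basis $\zeta_1,\zeta_2$ of $E$ whose vectors have norm $\rho/2$. Start a run at index $k_0$ from $x_{k_0-1}=x_{k_0}=\epsilon\zeta_1$, where $0<\epsilon<1$. Reset the clock so that $w(0)=\epsilon\zeta_1$.

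Apply (10)–(12) to the five pairs $(0,0)$ and $\pm(\zeta_i,-L\zeta_i)$. For each of them,
$$\int_0^\infty e_{x,v}\le c\epsilon^2+o(1).$$
Here $c$ is independent of $\epsilon$ and $k_0$. The term $o(1)$ consists of tails of convergent series, so it tends to zero as $k_0\to\infty$, uniformly in $\epsilon$. Moreover,
$$\int_0^\infty|\langle\dot w,w\rangle|\le\tfrac12\|w(0)\|^2+2\int_0^\infty e_{0,0}.$$
Inequalities (13) and (18) are algebraic and do not require the center of the run to be $0$. They give
$$\int_0^\infty\|\dot w^E-Lw^E\|\le c'\epsilon^2+o(1).$$
Choose $\epsilon$ small and then $k_0$ large, so that this is less than $\epsilon\|\zeta_1\|$. Then $e^{-tL}w^E(t)$ converges to some $\xi\ne0$. By Lemma 1, the projection of the profile onto $E$ is $e^{tL}\xi$. So $\omega$ is one of its frequencies.

**3.** By Lemma 1, a run converges weakly in density exactly when its profile is constant. Now apply part 2. ∎

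## 5 Weak ergodic convergence of the algorithm

### 5.1 A necessary and sufficient condition

Exponential sums are known to govern weighted ergodic theorems for linear isometries [16]. Theorem 2 shows that they also govern the nonlinear scheme (1).

**Theorem 3** *Assume (7) and (H1)–(H4).*

1. *For a run with profile (5), $\{\tilde x_n\}$ converges weakly to a point of $\mathbf S$ if and only if $\chi_n(\omega_j)\to0$ for every $j$. The limit is then $\bar x$.*
2. *This holds for every run of a given problem if and only if $\chi_n(\omega)\to0$ for every $\omega\in\Omega$.*
3. *It holds for every run of every problem satisfying (H1)–(H4) if and only if*
$$\chi_n(\omega)\to0\qquad\text{for every }\omega>0. \tag{22}$$

**Proof.** Averaging the conclusion of Theorem 2(1) gives

$$\tilde x_n-\bar x-\sum_j\big(\operatorname{Re}\chi_n(\omega_j)\,a_j+\operatorname{Im}\chi_n(\omega_j)\,b_j\big)\rightharpoonup0. \tag{23}$$

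The series has squared norm $\sum_j|\chi_n(\omega_j)|^2\|a_j\|^2$, and $|\chi_n|\le1$. Sufficiency in part 1 follows by dominated convergence.

Conversely, suppose that $\tilde x_n\rightharpoonup z\in\mathbf S$. By Step 1 of the proof of Theorem 1, both $\|x_k-z\|$ and $\|x_k-\bar x\|$ converge. Hence $\langle x_k,z-\bar x\rangle$ converges. Averaging with the weights $r_k$, and then with $\tau_k$, gives $\langle z,z-\bar x\rangle=\langle\bar x,z-\bar x\rangle$. So $z=\bar x$. Testing (23) against $a_j$ and $b_j$ now gives $\chi_n(\omega_j)\to0$.

Part 2 follows from Theorem 2(2). For part 3, note that problem (3) satisfies (H1)–(H4) for any $\{\lambda_k\}$ and has $\Omega=\{\omega\}$. ∎

### 5.2 The variation threshold

**Theorem 4** *Let $\{r_k\}$ satisfy (7).*

1. *Condition (22) holds if $\{\gamma_k\}\subset[0,\bar\gamma]$ converges, or if $\sum_{k\le n}|\gamma_{k+1}-\gamma_k|=o(\sigma_n)$.*
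2. *For every $\epsilon\in(0,1)$ there is a sequence with*
$$0<\gamma_k\le\epsilon,\qquad\gamma_{k+1}-\gamma_k\to0,\qquad\sum_{k\le n}|\gamma_{k+1}-\gamma_k|\le\epsilon\sigma_n,$$
*and a run for problem (3), with $\omega=1$ and $k_0=1$, whose averages converge to a point outside $\mathbf S$.*

**Proof. 1.** We have
$$i\omega\tau_ke^{i\omega t_k}=e^{i\omega t_{k+1}}-e^{i\omega t_k}+O(r_k^2).$$
If $\gamma_k\to\gamma$, then $\pi_k\to(1+\gamma)^{-1}$. So $r_k=(1+\gamma)\tau_k+o(r_k)$, and (22) follows by telescoping.

In general, dividing by $\pi_k$ and summing by parts gives
$$\sigma_n\chi_n(\omega)=O\Big(1+\sum_{k\le n}|\pi_k-\pi_{k-1}|\Big).$$
By Lemma 3, $|\pi_k-\pi_{k-1}|\le|\gamma_{k+1}-\gamma_k|+\bar\gamma|\pi_{k+1}-\pi_k|$. Hence
$$(1-\bar\gamma)\sum_{k\le n}|\pi_k-\pi_{k-1}|\le1+\sum_{k\le n}|\gamma_{k+1}-\gamma_k|,$$
which proves the second case.

**2.** Put $\kappa=\epsilon/4$ and $\theta(t)=(1+2\kappa+\kappa\cos t)^{-1}$. Define $t_0=t_1=0$ and, for $k\ge1$,
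$$t_{k+1}=t_k+r_k\theta(t_k),\qquad\gamma_k=\frac{1-\theta(t_{k-1})}{\theta(t_k)} .$$
Then $0<\gamma_k\le3\kappa$. Both $\theta$ and $1/\theta$ are $\kappa$-Lipschitz, so $|\gamma_{k+1}-\gamma_k|\le2\kappa(r_{k-1}+r_k)$, with $r_0=0$. This gives the three stated properties.

By the uniqueness in Lemma 3, $\pi_k=\theta(t_k)$. Thus $\{t_k\}$ is the clock (4), and $r_k=\tau_k(1+2\kappa+\kappa\cos t_k)$. Comparing sums with integrals, at the cost of the summable errors $O(\tau_k^2)$, we find
$$\sigma_n=(1+2\kappa)t_{n+1}+O(1),\qquad\sum_{k\le n}r_ke^{it_k}=\tfrac\kappa2\,t_{n+1}+O(1).$$

Theorem 2 provides a run for (3) with $x_k-\xi e^{it_k}\to0$ and $\xi\ne0$. Since $\gamma_k>0$, the recursion
$$(1-ir_k)x_{k+1}=(1-\gamma_k)x_k+\gamma_kx_{k-1}$$
can be solved backwards, so we may take $k_0=1$. For this run, $\tilde x_n\to\kappa\xi/(2+4\kappa)\notin\mathbf S$. ∎

Part 1 covers all monotone sequences in $[0,\bar\gamma]$, with no monotonicity of $\{r_k\}$. In part 2, the inertia slows the iterates on the same side of each revolution, and that side receives too much weight.

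### 5.3 An average that always converges

The weights $\tau_k$ always give convergence, but they depend on future parameters. This is avoided by applying the inertial step to the running sums, in the spirit of the weighted averages of [14].

**Proposition 1** *Assume (7) and (H1)–(H4). Set $X_0=X_1=0$, $N_0=N_1=0$, and*
$$X_{k+1}=(1-\gamma_k)X_k+\gamma_kX_{k-1}+r_kx_k,\qquad N_{k+1}=(1-\gamma_k)N_k+\gamma_kN_{k-1}+r_k .$$
*Then $X_n/N_n\rightharpoonup\bar x\in\mathbf S$.*

**Proof.** By (8), $\hat X_{n+1}=\sum_{k\le n}\tau_kx_k$ and $\hat N_{n+1}=t_{n+1}$. Since
$$\|X_{k+1}-X_k\|\le\bar\gamma\|X_k-X_{k-1}\|+r_k\|x_k\|,$$
the difference $X_n-\hat X_n$ is bounded. The same holds for $N_n-\hat N_n$. Theorem 2(1) gives the result. ∎

## 6 Comments on Particular Cases

### 6.1 Minimization problems

Let $G(x,y)=\psi(y)-\psi(x)$ with $\psi$ convex and lower semicontinuous. Then $M$ is paramonotone: if $v\in M(x)$, $v'\in M(x')$ and $\langle v-v',x-x'\rangle=0$, then $v'\in M(x)$. The same is true whenever $A^G$ is paramonotone.

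In this case $\Omega=\emptyset$. Indeed, (6) would give $0\in M(z+\zeta')$ for all small $\zeta'\in E$. Monotonicity would then give $\langle L\zeta,\zeta'\rangle\ge0$ for all small $\zeta,\zeta'\in E$, forcing $L=0$. So, for every $\{\gamma_k\}\subset[0,\bar\gamma]$, the iterates converge weakly in density to a solution, and the averages (2) converge weakly to it.

### 6.2 Variational inequalities

**A. Finite dimension.** If $\dim\mathcal H<\infty$, then $x_k=f(t_k)+o(1)$, and the sum (5) is finite. Since $t_{k+1}-t_k\to0$, the cluster set of $\{x_k\}$ is the closure of the range of $f$. It is therefore a point or a torus. All runs converge exactly when $\Omega=\emptyset$.

**B. The exceptional set is needed.** Let $\nu$ be the Cantor measure on $[0,1]$, and regard $\mathcal H=C=L^2(\nu;\mathbb C)$ as a real space. Take $F=0$, $\gamma_k=0$ and $G(x,y)=\langle Mx,y-x\rangle$, where $(Mx)(s)=-isx(s)$. Since $\nu$ has no atoms, $M^2$ has no eigenvalues. Hence $\mathbf S=\{0\}$, $\Omega=\emptyset$, and every profile is zero.

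On the other hand,
$$x_k(s)=x_1(s)e^{ist_k}c_k(s),\qquad c_k(s)=\prod_{j<k}\frac{e^{-isr_j}}{1-isr_j}.$$
By (7), $c_k$ converges uniformly to a continuous function $c$ without zeros. For $x_1=1/c$ we get
$$\langle x_k,1\rangle=\int\cos(st_k)\,d\nu(s)+o(1).$$
The Lipschitz function $\int\cos(st)\,d\nu(s)=\cos(t/2)\prod_{j\ge1}\cos(t/3^j)$ takes the same nonzero value at all the points $t=2\pi3^n$. Thus $\{x_k\}$ does not tend weakly to $0$, and convergence in density cannot be replaced by weak convergence in Theorem 2.

### 6.3 Passty's splitting

Let $A$, $B$ and $M=A+B$ be maximally monotone, with $M^{-1}(0)\ne\emptyset$. Replace the two resolvents in (1) by those of $A$ and $B$, in that order. For $p\in B(x)$ and $v-p\in A(x)$, inequality (9) holds with $\eta_k=0$. The proofs above then apply with $\Delta_k=0$. In particular, Theorem 2 with $\gamma_k=0$ describes the iterates of Passty's original method [2].

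## 7 Conclusion and Perspectives

With square summable steps, the iterates of (1) follow a rigid rotation about a solution, weakly in density. The inertial parameters determine the clock of this rotation. The classical averages reach a solution exactly when their weights do not resonate with its frequencies, while the averages of Proposition 1 always do.

Two questions are left open. The first concerns $\gamma_k\to1$, where the even and odd iterates may decouple. The second is whether the exceptional set can be removed for every paramonotone upper-level operator.

## References

1. Z. Mazgouri, H. Riahi, M. Théra, Weak and strong convergence of a relaxed inertial proximal splitting algorithm for solving hierarchical equilibrium problems. arXiv preprint (2025).
2. G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. 72 (1979).
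3. H. Attouch, M.-O. Czarnecki, J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems. SIAM J. Optim. 21 (2011).
4. Z. Chbani, H. Riahi, Weak and strong convergence of prox-penalization and splitting algorithms for bilevel equilibrium problems. Numer. Algebra Control Optim. 3 (2013).
5. A. Balhag, Z. Mazgouri, M. Théra, Weak and strong convergence of an inertial proximal method for solving bilevel monotone equilibrium problems. arXiv:2210.10714.
6. J. Peypouquet, S. Qu, M. Staudigl, Asymptotic behavior of penalty dynamics for constrained variational inequalities. arXiv:2503.03902.
7. R. I. Boţ, E. Chenchene, D. A. Hulett, Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181.
8. T. Eisner, B. Farkas, M. Haase, R. Nagel, *Operator Theoretic Aspects of Ergodic Theory*. Springer (2015).
9. C. M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. 13 (1973).
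10. W. M. Ruess, W. H. Summers, Weakly almost periodic semigroups of operators. Pacific J. Math. 143 (1990).
11. J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. 17 (2010).
12. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems. Math. Student 63 (1994).
13. P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6 (2005).
14. H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. 184 (2020).
15. S. Fitzpatrick, Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988).
16. J. Blum, B. Eisenberg, Generalized summing sequences and the mean ergodic theorem. Proc. Amer. Math. Soc. 42 (1974).
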